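# The Best Local Control Variates for the Critical Ising Energy

Claude

*Autonomous unpublished manuscript*

## Abstract

Exchangeable pairs supply control variates for simulations. We determine how much local control variates can achieve for the energy $W$ of the critical Ising model on an $n\times n$ torus. Over all sums $U$ of control variates built from $r\times r$ squares, the least variance of $W-U$ is $\frac8\pi n^2\log(n/r)+O(n^2)$, uniformly in $1\le r\le n/2$. A single control variate, coming from the block heat-bath pair, attains this value. With independent samples, range $n^\alpha$ therefore removes at best a fraction $\alpha+o(1)$ of the variance.

The lower bound combines a decomposition of sums of local functions with a transfer matrix estimate that is uniform over all local control variates.

## 1 Introduction

A basic question about a variance reduction method is how much it could achieve if it were tuned perfectly. Suppose that we want $\mathbf EW$, where $W$ is a function of a random configuration $X$. A control variate is a function $U$ known to have mean zero. The average of $W-U$ over $N$ independent samples has variance $\operatorname{Var}(W-U)/N$. Without a restriction on $U$ this can be zero. For a lattice model the natural restriction is locality.

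Our example throughout is the critical Ising model. Here $X$ assigns $\pm1$ to the sites of $(\mathbb Z/n\mathbb Z)^2$, $n\ge4$, and has law $\pi\propto e^{\beta W}$, where
$$W=\sum_{\text{edges }\{x,y\}}X_xX_y,\qquad \beta=\tfrac12\log(1+\sqrt2).$$
By Ferdinand and Fisher [9] (see also [19], (3.21) and (4.19)),
$$\mathbf EW=\sqrt2\,n^2+O(n),\qquad \operatorname{Var}W=\tfrac8\pi n^2\log n+O(n^2).\tag{1}$$

Stein, Diaconis, Holmes and Reinert [21] proposed the control variate $\mathbf E^X(W'-W)$, where $(X,X')$ is an exchangeable pair. They also took the Ising energy as a test problem, and the gains they report for this model, by a ratio method, are modest. One may hope to do better with larger moves, better rates, or many pairs at once. We show that at the critical point the best fraction of $\operatorname{Var}W$ that control variates of range $r$ can remove is
$$\frac{\log r+O(1)}{\log n}.$$
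Halving the variance thus takes a range of order $\sqrt n$. The estimator of [21], with one suitable pair, attains this fraction.

Section 2 defines the class of control variates and states the theorem. Section 3 computes the variance for the block heat-bath pair. The main obstacle to a matching lower bound is cancellation, since a sum of very large local terms can have small variance. Section 4 rewrites any such sum with small terms. These are no longer control variates of the original kind, but Section 5 shows that their correlation with the energy at distance $d$ is $O(d^{-3})$. The logarithm in (1) comes from correlations of order $d^{-2}$. Section 6 combines these facts.

Control variates from reversible chains are developed by Assaraf and Caffarel [2] and Dellaportas and Kontoyiannis [5]; see [3, 4] for later work on lattice models. The closest studies of our problem are numerical. For the critical energy, [2] reports a variance ratio falling from about 86 at $n=5$ to about 2 at $n=25$. Fernández and Martín-Mayor [10] report gains between 2 and 4. Both also use non-local functions. Comparing a divergent specific heat with a local quantity is an idea of Li and Sokal [16], and it readily limits the gain from one fixed local control variate. The issue here is uniformity in the range and in the control variate. We know of no earlier lower bound with this uniformity.

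## 2 Local exchangeable pairs

We give the definitions and two examples, and then the main result.

### 2.1 Definitions

Distances are measured in the maximum norm, and $\Lambda_k=[-k,k]^2$. For a function $f$ of the spins, $\|f\|$ is its norm in $L^2(\pi)$ and $f^x$ is its translate by $x$. We call $f$ *even* if it is unchanged when all spins are reversed. Write $\mathbf E_Bf$ for the conditional expectation given the spins *outside* $B$. The letters $c,C$, and the constants in $O(\cdot)$, are positive absolute constants.

Let $B_x=x+\{0,\dots,r-1\}^2$. An *elementary control variate* on $B_x$ is a function $u$ of the spins in or adjacent to $B_x$ with $\mathbf E_{B_x}u=0$. Let $\mathcal C_r$ be the linear span of these functions over all $x$. No bound on their size or complexity is imposed.

**Example 1** (Pairs of range $r$.) Choose $x$ from any distribution, independently of $X$. Obtain $X'$ by updating $B_x$ with a $\pi$-reversible kernel that depends only on the spins in or adjacent to $B_x$. Then $(X,X')$ is exchangeable. If $F_x(X,X')$ is antisymmetric and depends only on those spins, then $\mathbf E^XF_x(X,X')\in\mathcal C_r$. In particular $\mathbf E^X(W'-W)\in\mathcal C_r$.

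**Example 2** (The block heat-bath pair.) Choose $x$ uniformly and resample $B_x$ from its conditional law. Each edge meets $r(r+1)$ of the squares, which suggests the estimator
$$W_r=W+\frac{n^2}{r(r+1)}\,\mathbf E^X(W'-W).$$
It has the form used in Section 4 of [21]. It is also a version of the multihit estimator of [18].

### 2.2 The main theorem

**Theorem 1** *For the critical Ising model on the $n\times n$ torus and $1\le r\le n/2$,*
$$\Big|\operatorname{Var}W_r-\frac8\pi n^2\log\frac nr\Big|\le Cn^2,\tag{2}$$
*and*
$$\operatorname{Var}(W-U)\ge \operatorname{Var}W_r-Cn^2\quad\text{for every }U\in\mathcal C_r.\tag{3}$$

**Remarks.** By (1), every pair of range $r$ has
$$\operatorname{Corr}^2\big(W,\mathbf E^X(W'-W)\big)\le\frac{\log r+C}{\log n}.$$
If such a pair satisfies $\mathbf E^X(W'-W)=-\lambda(W-\mathbf EW)+R$ with $\lambda\ne0$, then
$$\mathbf ER^2\ge\lambda^2n^2\Big(\frac8\pi\log\frac nr-C\Big).$$
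So the "perfect case" $R=0$ of [21], with conditioning on $X$, requires $r\ge cn$.

A stationary reversible chain with nonnegative eigenvalues has nonnegative autocovariances. Hence the lower bound (3), divided by $N$, also holds for averages over $N$ steps of such a chain.

The theorem does not cover cluster variables or coefficients that depend on global statistics. In particular, it does not cover the ratio estimator of [21].

## 3 The block heat-bath pair

This section proves (2). We begin with a mixing property that is used in every later section.

### 3.1 Mixing with frozen spins

Two published results are needed.

- (Ding, Song and Sun [6], Theorem 1.1.) In a finite ferromagnet, let $g$ and $h\ge0$ be external fields, possibly infinite but not both infinite at one site. Then $\langle\sigma_o\rangle_{g+h}-\langle\sigma_o\rangle_{g-h}\le\langle\sigma_o\rangle_h-\langle\sigma_o\rangle_{-h}$ at every site $o$.
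- (Duminil-Copin, Hongler and Nolin [7], Theorem 1.) In the critical FK Ising model, crossing probabilities of rectangles of bounded aspect ratio are bounded away from 0 and 1, uniformly in size and boundary conditions.

A comparison of the following kind also appears in [17]. We include a short proof.

**Proposition 1** *Let $Q\subset\mathbb Z^2$ be a rectangle with at most $3k$ sites on each side, and let $Q^+$ be the set of sites within distance $k$ of it. Consider an Ising model on $Q^+$ with nearest-neighbor couplings in $[0,\beta]$ and boundary spins $\tau$. Freeze any set of spins in $Q^+\setminus Q$ at any values. Then changing $\tau$ changes the probability of each configuration on $Q$ by at most a factor $C$.*

**Proof of Proposition 1**

Let $Z(y,\tau)$ be the total weight of configurations equal to $y$ on $Q$. Marginals of log-supermodular functions are log-supermodular [1], so
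$$1\le\frac{Z(y,\tau)Z(-,-)}{Z(y,-)Z(-,\tau)}\le\frac{Z(+,+)Z(-,-)}{Z(+,-)Z(-,+)}=:e^{4J}.$$
It suffices to bound $J$.

Collapse $Q$ to one vertex $o$ and the boundary to one vertex $o'$. Add a field at $o$ so that its mean, given $\sigma_{o'}=\pm1$, is $\pm\tanh J$. Treat frozen spins as infinite fields, and apply [6] with $h$ infinite at $o'$ and zero elsewhere. This gives $\tanh J\le\langle\sigma_o\sigma_{o'}\rangle$, computed with no field and nothing frozen.

By Griffiths' inequality we may raise all couplings to $\beta$. The correlation is then the FK probability of crossing the annulus. By [7] and the FKG inequality, applied to four rectangles, this is at most $1-c$. ∎

Let $f$ depend only on the spins in $\Lambda_k$. Whenever the squares involved fit in the torus,
$$\|\mathbf E_{\Lambda_{2k}}f\|_\infty\le C\,\mathbf E|f|,\tag{4}$$
$$\max\mathbf E_{\Lambda_l}f-\min\mathbf E_{\Lambda_l}f\le C(k/l)^c\|f\|_\infty\qquad(l\ge k).\tag{5}$$
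The first is immediate from Proposition 1. For the second, the proposition shrinks the oscillation by a fixed factor each time the radius is tripled.

### 3.2 The variance of $W_r$

For an edge $e=\{x,y\}$ put $\varepsilon_e=X_xX_y-1/\sqrt2$. The position of an edge is its left or lower endpoint. Put
$$G_n(e,e')=\mathbf E\varepsilon_e\varepsilon_{e'},\qquad Y_x=\frac1{r(r+1)}\sum_{e\text{ meets }B_x}\mathbf E_{B_x}\varepsilon_e .$$
Then $W_r=\sqrt2\,n^2+\sum_xY_x$.

**Proposition 2** *For edges at distance $d$,*
$$|G_n(e,e')|\le C(1+d)^{-2}.\tag{6}$$
*If $d\le r$ and $m,n\ge10r$, then*
$$|G_n(e,e')-G_m(e,e')|\le C(1+d)^{c-2}r^{-c}.\tag{7}$$
*For $r\le n/2$ we have $\|Y_x\|\le C/r$.*

**Proof of Proposition 2**

Let $e$ be at the origin. Hongler and Smirnov ([14], Theorem 1 and Corollary 2) show that $\varepsilon_e$ has mean $O(1/k)$ in $\Lambda_k$ with plus boundary spins. By Griffiths' comparison inequality, no other boundary spins give a larger mean. Thus $\mathbf E_{\Lambda_k}\varepsilon_e\le C/k$ pointwise. On a large torus this function has mean $O(1/n)$, by (1), so its $L^1$ norm is at most $C/k$. Applying (4) and renaming the radius gives
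$$\|\mathbf E_{\Lambda_k}\varepsilon_e\|_\infty\le C/k.\tag{8}$$
This statement does not involve $n$.

For $d\ge6$, condition on the spins outside the squares of radius $\lfloor d/3\rfloor$ around $e$ and $e'$. The conditional mean of $\varepsilon_e\varepsilon_{e'}$ factors, is $O(d^{-2})$ by (8), and depends only on $\Lambda_{2d}$. This gives (6), and (5) with $l=2r$ gives (7). For $d<6$ use $\varepsilon_e\varepsilon_{e'}$ itself.

For the last claim, sort the edges meeting $B_x$ into layers by their distance $k$ from the complement of $B_x$. For $k\ge3$, let $w_e$ be the conditional mean of $\varepsilon_e$ given the spins outside the square of radius $k-1$ around $e$. For $k<3$ let $w_e=\varepsilon_e$. Then $\mathbf E_{B_x}\varepsilon_e=\mathbf E_{B_x}w_e$.

Within a layer, $|\mathbf Ew_ew_{e'}|\le C(1+k+d)^{-2}$. This follows from (8) if $d\le3k$, and otherwise the expectation equals $G_n(e,e')$. A layer lies along four segments of length $O(r)$, so $\sum w_e$ over it has norm at most $C\sqrt{r/(1+k)}$. Summing over $k\le r$ gives $Cr$, as required. ∎

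**Proof of (2)**

If $n<10r$, then $\|\sum Y_x\|\le Cn$ and we are done. Let $n\ge m=10r$.

In $\sum_{x,x'}\mathbf EY_xY_{x'}$, the terms with $|x-x'|\le4r$ contribute $O(n^2)$. In the others, conditional independence lets us drop the conditional expectations. Each $G_n(e,e')$ then receives a total weight in $[0,1]$, which is 0 for $d\le r$ and 1 for $d>5r$. By (6) and (1),
$$\operatorname{Var}W_r=\sum_{d>r}G_n(e,e')+O(n^2)=\frac8\pi n^2\log n-\sum_{d\le r}G_n(e,e')+O(n^2).$$
By (7), and then (6) and (1) on the torus of side $m$,
$$\frac1{n^2}\sum_{d\le r}G_n=\frac1{m^2}\sum_{d\le r}G_m+O(1)=\frac8\pi\log m+O(1).$$
This proves (2). ∎

## 4 Removing cancellation

This section shows that a sum of local functions can be rewritten with terms no larger than its variance requires. Under a product measure, Hoeffding's orthogonal decomposition would do this. We apply that decomposition to an auxiliary field which is built from independent variables and is locally comparable with $\pi$.

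**Proposition 3** *There is an absolute integer $K\ge2$ with the following property. Let $n\ge10Kr$. Let $V$ be a sum of functions, each depending on a square of side $r+2$. Suppose that $V$ is even, translation invariant and of mean zero. Then $V=\sum_xv^x$ for an even function $v$ of the spins in $\Lambda_{Kr}$ with*
$$\|v\|\le\frac{C\|V\|}{nr}.$$

**Proof of Proposition 3**

*The auxiliary field.* Cut each coordinate circle into an even number of intervals with lengths between $r$ and $2r$. This divides the torus into cells. Color them $1,\dots,4$ by the parities of their indices, so that cells which touch, even at a corner, have different colors. The *parents* of a cell are the touching cells of lower color.

Build $X^*$ one color at a time. On a cell $b$, sample from the law under $\pi$ of the spins in $b$ given those in its parents, using an independent uniform variable $\xi_b$. The spins in $b$ then depend only on variables $\xi_{b'}$ within three cells of $b$.

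Consider a set of $k$ cells that contains all its parents. List it in order of color, and factor its marginal under $\pi$ into successive conditional laws. The earlier cells touching $b$ are exactly its parents. By Proposition 1, each factor is within a factor $C$ of the corresponding factor for $X^*$. The two marginals therefore agree within a factor $C^k$. Hence the laws of $X$ and $X^*$ are comparable, up to constants, on any square of side $O(r)$.

*The variance of $V(X^*)$.* Let $R_b$ be the rectangle of $7\times7$ cells centered at $b$, and put $D_b=V-\mathbf E_{R_b}V$. This function depends only on spins within distance $r+2$ of $R_b$. Resampling $\xi_b$ changes $X^*$ only in $R_b$, so it changes $V$ and $D_b$ by the same amount. The Efron–Stein inequality [8] and local comparability give
$$\operatorname{Var}V(X^*)\le2\sum_b\mathbf ED_b(X^*)^2\le C\sum_b\|D_b\|^2.$$

Split the cells into a bounded number of classes, within each of which the $R_b$ are more than $r+2$ apart. In one class the $D_b$ are orthogonal under $\pi$, and $\mathbf EVD_b=\|D_b\|^2$. Bessel's inequality now gives $\operatorname{Var}V(X^*)\le C\|V\|^2$.

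*The decomposition.* Take Hoeffding's decomposition of $V(X^*)$ in the variables $\xi_b$. Only sets of cells of diameter $O(r)$ occur. Assign each nonempty set to one of its cells. This gives
$$V(X^*)=\text{const}+\sum_bH_b,\qquad\sum_b\mathbf EH_b^2\le C\|V\|^2,$$
where $H_b$ depends on variables within distance $O(r)$ of $b$.

Each event $\{X^*=y\}$ is a product set of positive probability. Given it, the $\xi_b$ are independent, and the law of $\xi_b$ involves $y$ only on $b$ and its parents. So $V_b(y)=\mathbf E(H_b\mid X^*=y)$ depends only on spins within distance $O(r)$ of $b$. Subtract from each $V_b$ its mean under $\pi$. Then $V=\sum V_b$, and local comparability gives $\sum\|V_b\|^2\le C\|V\|^2$.

Choose a site $x_b$ in each cell, and let $v$ be the even part of $n^{-2}\sum_bV_b^{-x_b}$. The symmetries of $V$ give $\sum_xv^x=V$. There are at most $(n/r)^2$ cells, so the Cauchy–Schwarz inequality gives the bound on $\|v\|$. ∎

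## 5 Redundant functions

Write $X_A=\prod_{x\in A}X_x$. Call $v$ *redundant in $\Lambda_\rho$* if it is a linear combination of functions of two types:

1. even functions $u$ of the spins in $\Lambda_\rho$ with $\mathbf E_Bu=0$ for some square $B\subset\Lambda_{\rho-1}$;
2. differences $X_A-X_{A+x}$, where $|A|$ is even and $A,A+x\subset\Lambda_\rho$.

The name is borrowed from Wegner [22]. This section proves the following estimate.

**Proposition 4** *Let $n\ge400\rho$ and let $v$ be redundant in $\Lambda_\rho$. For every edge $e$ at distance $d\ge40\rho$ from the origin,*
$$|\mathbf E\,v\varepsilon_e|\le\frac{C\rho^2\|v\|_\infty}{d^3}.$$

Asymptotics for fixed local spin patterns are obtained in [12], and discrete contour integrals of fermions around local fields are used in [13]. We need a bound that is uniform in $v$ and has the correct power of $\rho$.

### 5.1 Basic formulae

We recall the transfer matrix formalism of Kaufman [15] and Schultz, Mattis and Lieb [20]. Rows are indexed by $t$ and columns by $-n/2<j\le n/2$. The *seam* is the bond joining the last column to the first. On functions of one row, let $\sigma_j^z$ multiply by spin $j$ and let $\sigma_j^x$ reverse it. An operator is *even* if it commutes with $P=\prod\sigma_j^x$.

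For $\eta=\pm1$, let $D_\eta=\exp(\frac\beta2\sum\sigma^z_j\sigma^z_{j+1})$, with the seam term multiplied by $\eta$. Put
$$T_\eta=c_nD_\eta\exp\Big(\beta\sum_j\sigma_j^x\Big)D_\eta,$$
with $c_n>0$ chosen so that the operator norm $\|T_+\|$ is 1. These matrices are positive definite and have positive entries. Since $\tanh\beta=e^{-2\beta}$, the matrix $T_+$ is the transfer matrix of $\pi$. The high-temperature expansion gives $\operatorname{Tr}T_-^m\le\operatorname{Tr}T_+^m$ for all $m$, so $\|T_-\|\le1$.

Column $j$ carries the two operators
$$\psi_{2j-1}=\Big(\prod_{l<j}\sigma_l^x\Big)\sigma_j^z,\qquad\psi_{2j}=i\Big(\prod_{l\le j}\sigma_l^x\Big)\sigma_j^z.$$
They are Hermitian, and with braces denoting the anticommutator,
$$\{\psi_k,\psi_l\}=2\delta_{kl},\qquad\sigma_j^x=i\psi_{2j-1}\psi_{2j},\qquad\sigma_j^z\sigma_{j+1}^z=i\psi_{2j}\psi_{2j+1},$$
the last identity holding away from the seam.

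Fix $s=\pm1$ and put $\psi_{k+2n}=s\psi_k$. Define $D$ and $T$ as above, but with seam term $i\psi_{2j}\psi_{2j+1}=-sP\sigma_j^z\sigma_{j+1}^z$. Thus $T=T_+$ on the subspace $P=-s$, and $T=T_-$ on the subspace $P=s$.

For a sequence with $f_{k+2n}=sf_k$, put $\psi(f)=\sum f_k\psi_k$, summed over one period. Then $\|\psi(f)\|\le\sqrt2\|f\|_2$, and
$$T\psi(f)T^{-1}=\psi(Mf),\qquad M=e^{\beta H_2}e^{2\beta H_1}e^{\beta H_2}.$$
Here $H_1$ acts on each pair $(f_{2j-1},f_{2j})$, and $H_2$ on each pair $(f_{2j},f_{2j+1})$, by the matrix $\left(\begin{smallmatrix}0&i\\-i&0\end{smallmatrix}\right)$. So $M$ is positive definite, and $M^{\pm1}$ enlarges supports by at most two columns on each side.

Let $e^{ipn}=s$ and $-\pi<p\le\pi$. On sequences with $f_{k+2}=e^{ip}f_k$, the eigenvalues of $M$ are $e^{\pm\theta(p)}$, where
$$\cosh\theta(p)=2-\cos p,\qquad|p|/2\le\theta(p)\le|p|.\tag{9}$$
The eigenvalues of $T$ are $\|T\|\exp(-\sum_pm_p\theta(p))$ with $m_p\in\{0,1\}$. Hence
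$$\operatorname{Tr}T^m\le\prod_p(1+e^{-m\theta(p)})\le C\qquad(m\ge n/2).\tag{10}$$

Next we represent $v$. For $(j,t)\in\Lambda_\rho$, put $\sigma_j^z(t)=T_\eta^t\sigma_j^zT_\eta^{-t}$. This operator acts only on columns within $2|t|$ of $j$, does not depend on $\eta$, and anticommutes with $P$. Define $\tilde v$ by linearity from
$$\widetilde{X_A}=\prod_{(j,t)\in A}\sigma_j^z(t),$$
with $t$ increasing from left to right. For $\ell\ge\rho$, an entry of $T_\eta^\ell\tilde vT_\eta^\ell$ is the weighted sum of $v$ over configurations on rows $-\ell,\dots,\ell$ with given end rows. For a function of type 1 this sum vanishes, so $\tilde u=0$. In general, $\tilde v$ is an even polynomial in the $\psi_k$ of the columns $|j|\le3\rho$.

Let $S$ be the automorphism $\psi_k\mapsto\psi_{k+2}$. It preserves the trace and fixes $T$ and $P$. Call a unitary $\Pi$ *admissible* if it commutes with $T$ and is fixed by $S$. For such $\Pi$ put
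$$\omega_\Pi(O)=\operatorname{Tr}(\Pi OT^n),\qquad\Phi_\Pi(f,g)=\omega_\Pi\big(\{\psi(f),[\psi(g),\tilde v]\}\big).$$
The form $\Phi_\Pi$ involves $f$ and $g$ only on the columns $|j|\le3\rho$.

Call $f$ *flat* if $f_{k+2}=f_k$ except across the seam. For redundant $v$,
$$\omega_\Pi(\tilde v)=0,\qquad\Phi_\Pi(f,g)=0\ \text{ for flat }f,g.\tag{11}$$
To see this, note that $\widetilde{X_{A+x}}$ is obtained from $\widetilde{X_A}$ by a power of $S$ and conjugation by a power of $T$. Both operations preserve $\omega_\Pi$. Both leave a flat sequence unchanged away from the seam, because $\theta(0)=0$. So $X_A$ and $X_{A+x}$ contribute equally to each expression in (11).

### 5.2 A bound for the bilinear form

Let $|f|_*$ be the maximum of $|(M^tf)_k|$ over $|t|\le10\rho$ and indices $k$ in the columns $|j|\le120\rho$.

**Proposition 5** *Let $n\ge400\rho$, let $v$ be an even function of the spins in $\Lambda_\rho$, and let $\Pi$ be admissible. Then*
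$$|\Phi_\Pi(f,g)|\le C\rho\,\|v\|_\infty|f|_*|g|_*.$$

**Proof of Proposition 5**

*Two contours.* Let $\chi$ denote multiplication by the cutoff equal to 1 on the columns $|j|\le30\rho$, equal to 0 for $|j|\ge31\rho$, and linear between. Put $h=4\rho$ and $g^t=M^t\chi M^{-t}g$. Since $g^{-h}=g$ on $|j|\le22\rho$,
$$[\psi(g),\tilde v]=\psi(g^{-h})\tilde v-\tilde v\psi(g^h)+\sum_{t=-h,-h+2,\dots,h-2}\tilde v\,\psi(M^tq_t),\tag{12}$$
where $q_t=(M^2\chi-\chi M^2)M^{-t-2}g$. The sequence $q_t$ is supported on $26\rho\le|j|\le35\rho$, and its entries are at most $C|g|_*/\rho$. The sequences $\chi M^{\pm h}g$ have entries at most $|g|_*$.

Cut each of these sequences into a bounded number of pieces, each supported on a segment $I$ of at most $\rho$ columns. Every term of (12) becomes a product of $\tilde v$ and an *insertion* $\psi(M^tq)$, which we picture on $I\times\{t\}$. The norms $\|q\|_2$ add up to at most $C\sqrt\rho\,|g|_*$. All these terms involve only the $\psi_k$ of columns $|j|\le43\rho$.

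Expand the anticommutator of each term with $\psi(f)$ in the same way. This time use $h=8\rho+1$ and a cutoff falling from 1 to 0 between $100\rho$ and $101\rho$. The sequence $f^{-h}$ equals $f$ on $|j|\le82\rho$, and the new side insertions involve only columns $|j|\ge78\rho$.

We have written $\{\psi(f),[\psi(g),\tilde v]\}$ as a signed sum of products $O$ of $\tilde v$ and two insertions $\psi(M^tq)$, $\psi(M^{t'}q')$, with
$$\sum\|q\|_2\|q'\|_2\le C\rho|f|_*|g|_*.$$
The *box* of an insertion is the set of sites within distance $\rho+1$ of $I\times\{t\}$. In each product the two boxes are disjoint from each other and from $\Lambda_\rho$. They avoid the seam and lie strictly between rows $\pm\ell$, where $\ell=12\rho$. Also $t\ne t'$, by parity; say $t<t'$.

By (10), $|\omega_\Pi(O)|\le C\|T^\ell OT^\ell\|$. Since $O$ is even, it suffices to prove
$$\|T_\eta^\ell OT_\eta^\ell\|\le C\|v\|_\infty\|q\|_2\|q'\|_2\qquad(\eta=\pm1).\tag{13}$$

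*A sum over configurations.* We put the factors of $O$ in order of increasing row. The top and bottom insertions are already in place. A side insertion commutes with every $\sigma_j^z(\cdot)$ in $\tilde v$ if it is on the left, and anticommutes with each if it is on the right. An outer side insertion anticommutes with the inner insertion. Reordering therefore replaces $v$ by a function $v'$, obtained from $\pm v$ by reversing some rows. It has the same support and maximum norm.

Since $\psi(q)$ exchanges the eigenspaces of $P$, and $M^tq$ does not depend on $s$, we have $\psi(M^tq)=T_\eta^t\psi(q)T_{-\eta}^{-t}$. So an entry of $T_\eta^\ell OT_\eta^\ell$ is obtained by writing out the product
$$T_\eta^{\ell+t}\,\psi(q)\,T_{-\eta}^{t'-t}\,\psi(q')\,T_\eta^{\ell-t'}\tag{14}$$
as a sum over configurations and inserting $v'$. In this sum the rows $t$ and $t'$ appear twice.

*Removing the signs.* Write a row as $(z,y)$, where $y$ is its part on $I$. Then $\psi(q)=\Theta\otimes F$, where $\Theta$ reverses the spins to the left of $I$ and $\|F\|\le\sqrt2\|q\|_2$.

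In each box leave free the two copies of the segment, and the sites within distance $\rho$ of it that are not in its row. Fix all other spins. Then $v'$ is constant. Apart from $v'$, the sum over the free spins is a nonnegative factor times one bracket for each box. The first bracket is $\langle w_-,Fw_+\rangle$, where $w_\pm(y)$ are the positive partition functions of the two halves of the box.

The other doubled row may cross this box. Its segment then lies to one side, so within the box its two copies agree up to a common sign. Reversing the spins beyond that row removes the sign and only alters the boundary spins of the half-box. Each half is thus an ordinary ferromagnet.

Let $z_\pm$ be the two copies of row $t$ outside $I$. Let $\varphi_z$ be the $\ell^2$ unit vector proportional to the half-box partition function when the row equals $z$ outside $I$ and all other boundary spins are plus. It involves $z$ only within the box. Apply Proposition 1 with $Q=I\times\{t\}$, the rest of the row frozen, and the couplings of the other half set to zero. It shows that $w_\pm/\varphi_{z_\pm}$ is constant in $y$ up to a factor $C$. Therefore
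$$|\langle w_-,Fw_+\rangle|\le\|F\|\,\|w_-\|_2\|w_+\|_2\le C\|q\|_2\,\langle w_-,\varphi_{z_-}\rangle\langle\varphi_{z_+},w_+\rangle.$$

The last product is the bracket obtained by replacing $\psi(q)$ with the matrix
$$L\big((z,y),(z',y')\big)=\mathbf 1\{z'=\Theta z\}\,\varphi_z(y)\varphi_{z'}(y').$$
This matrix is nonnegative and has norm 1. Treat the second box in the same way, obtaining $L'$. Now bound $|v'|$ by $\|v\|_\infty$ and sum over the fixed spins. Entry by entry, $|T_\eta^\ell OT_\eta^\ell|$ is at most $C\|v\|_\infty\|q\|_2\|q'\|_2$ times the matrix (14) with $L,L'$ in place of $\psi(q),\psi(q')$. That matrix has norm at most 1, which proves (13). ∎

### 5.3 Correlation with the energy

**Proof of Proposition 4**

After exchanging coordinates if necessary, $e$ has position $(j,t)$ with $0<t<n$ and $\min(t,n-t)=d$. The product of its spins is represented in row $t$ by $i\psi_{2j}\psi_{2j+1}$ if $e$ is horizontal, and by $D(\sqrt2-\sigma_j^x)D^{-1}$ if it is vertical. Up to an additive constant, each has the form $\psi(f)\psi(g)$ with $\|f\|_1,\|g\|_1\le C$. The constant is irrelevant because $\mathbf Ev=0$. Splitting the trace between the eigenspaces of $P$ gives
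$$\operatorname{Tr}(T_+^n)\;\mathbf Ev\varepsilon_e=\frac12\sum_{s=\pm1}(\omega_1-s\,\omega_P)\big(\tilde v\,\psi(M^tf)\psi(M^tg)\big),\tag{15}$$
and $\operatorname{Tr}T_+^n\ge1$.

Fix $s$. Take an orthogonal eigenbasis $f^a$ of $M$, with momenta $p_a$, eigenvalues $\mu_a$ and $\|f^a\|_2^2=n$. Write $\psi^a=\psi(f^a)$. The coefficients of $f$ and $g$ in this basis are $O(1/n)$. We claim that, for $\Pi=1$ and $\Pi=P$,
$$(\mu_a\mu_b)^t\,|\omega_\Pi(\tilde v\psi^a\psi^b)|\le C\rho^2\|v\|_\infty(|p_a|+|p_b|)\,e^{-(|p_a|+|p_b|)d/4}.\tag{16}$$
This suffices, by (15), since
$$\frac1n\sum_pe^{-|p|d/4}\le\frac Cd,\qquad\frac1n\sum_p|p|e^{-|p|d/4}\le\frac C{d^2}.$$

Let $\bar f^a$ be the flat sequence agreeing with $f^a$ in column 0. By (9),
$$|\bar f^a|_*\le1,\qquad|f^a|_*\le e^{10\rho|p_a|},\qquad|f^a-\bar f^a|_*\le C\rho|p_a|e^{10\rho|p_a|}.$$
Thus (11) and Proposition 5 give, for every admissible $\Pi$,
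$$|\Phi_\Pi(f^a,f^b)|\le C\rho^2\|v\|_\infty(|p_a|+|p_b|)\,e^{10\rho(|p_a|+|p_b|)}.\tag{17}$$

We now move each $\psi^a$ around the trace, as in Gaudin's proof of Wick's theorem [11]. Put $\kappa=1$ for $\Pi=1$ and $\kappa=-1$ for $\Pi=P$. For any operator $O$,
$$\omega_\Pi(\psi^aO)=\kappa\mu_a^n\,\omega_\Pi(O\psi^a).\tag{18}$$
Since $\{\psi^a,\psi^b\}$ is a scalar and $\omega_\Pi(\tilde v)=0$, it follows that
$$(1+\kappa\mu_b^n)\,\omega_\Pi(\tilde v\psi^a\psi^b)=\omega_\Pi([\psi^b,\tilde v]\psi^a),\tag{19}$$
$$(1+\kappa\mu_a^n)\,\omega_\Pi([\psi^b,\tilde v]\psi^a)=\Phi_\Pi(f^a,f^b).\tag{20}$$
A nonzero momentum has $|p|\ge\pi/n$. So, unless $p_a=0$ and $\kappa=-1$, (9) gives
$$\frac{\mu_a^t}{|1+\kappa\mu_a^n|}\le Ce^{-|p_a|d/2}.$$
With (17) and $d\ge40\rho$, this proves (16) outside the exceptional case.

In that case $s=1$, $\Pi=P$, and one of the momenta is zero. For the two basis vectors of momentum zero, take the indicators of the odd and the even indices. The corresponding operators are $\sqrt n\,\zeta_1$ and $\sqrt n\,\zeta_2$, where $\zeta_1,\zeta_2$ are anticommuting Hermitian unitaries. They commute with $T$ and are fixed by $S$. Hence $\Pi'=\zeta_2\zeta_1P$ is admissible.

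If both momenta vanish, $\omega_P(\tilde v\psi^a\psi^b)$ is a multiple of $\omega_P(\tilde v)$ or $\omega_{\Pi'}(\tilde v)$, and so is zero by (11). Otherwise, since this expression is antisymmetric in $a,b$, we may assume $p_a=0\ne p_b$. From (18),
$$2\,\omega_P(O\zeta_1)=\omega_P(\{\zeta_2,O\}\zeta_2\zeta_1)=\omega_{\Pi'}(\{\zeta_2,O\}),$$
and likewise, up to sign, with $\zeta_1$ and $\zeta_2$ exchanged. So the right side of (19) equals $\pm\frac12\Phi_{\Pi'}(f^{a'},f^b)$, where $f^{a'}$ is the other basis vector of momentum zero. Using this in place of (20) gives (16) again. ∎

## 6 The lower bound

It remains to prove (3).

**Proof of Theorem 1**

Let $U$ be the orthogonal projection of $W_r$ on $\mathcal C_r$. Since $W-W_r\in\mathcal C_r$,
$$\min_{U'\in\mathcal C_r}\operatorname{Var}(W-U')=\operatorname{Var}W_r-\|U\|^2.$$
We must show $\|U\|\le Cn$. Put $\rho=Kr$, with $K$ from Proposition 3. If $n<1200\rho$, the bound follows from (2). Assume $n\ge1200\rho$.

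Both $W_r$ and $\mathcal C_r$ are invariant under translations and spin reversal, and hence so is $U$. Averaging any representation of $U$ over these symmetries gives $U=\sum_xu^x$, with $u$ an even elementary control variate on $B_0$. We have no bound on $u$. However, Proposition 3 gives a second representation $U=\sum_xv^x$, where $v$ is even, depends on $\Lambda_\rho$, and satisfies
$$\|v\|\le C\|U\|/(nr).\tag{21}$$

Expand $v-u$ in the functions $X_A$. Its translates sum to zero, so its coefficients sum to zero over each translation class of sets $A$. Hence $v$ is redundant in $\Lambda_\rho$. It follows that $\bar v=\mathbf E_{\Lambda_{2\rho}}v$ is redundant in $\Lambda_{3\rho}$, and (4) gives $\|\bar v\|_\infty\le C\|v\|$.

By translation invariance,
$$\|U\|^2=\mathbf EUW_r=n^2\sum_x\mathbf EvY_x.$$
By Proposition 2 and the Cauchy–Schwarz inequality, the terms with $|x|\le200\rho$ add up to at most $C\rho^2\|v\|/r\le Cr\|v\|$.

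For $|x|>200\rho$, the function $v$ does not involve $B_x$, and the edges meeting $B_x$ avoid $\Lambda_{2\rho}$. Proposition 4 gives
$$|\mathbf EvY_x|=\frac1{r(r+1)}\Big|\sum_{e\text{ meets }B_x}\mathbf E\bar v\varepsilon_e\Big|\le\frac{C\rho^2\|v\|}{|x|^3}.$$
These terms also add up to at most $Cr\|v\|$. By (21),
$$\|U\|^2\le Cn^2r\|v\|\le Cn\|U\|.$$
Hence $\|U\|\le Cn$, which proves (3). ∎

## References

[1] R. AHLSWEDE AND D.E. DAYKIN (1978). An inequality for the weights of two families of sets, their unions and intersections. *Z. Wahrsch. Verw. Gebiete* **43**, 183–185.

[2] R. ASSARAF AND M. CAFFAREL (1999). Zero-variance principle for Monte Carlo algorithms. *Phys. Rev. Lett.* **83**, 4682–4685.

[3] S. BERG, J. ZHU AND M.K. CLAYTON (2019). Control variates and Rao-Blackwellization for deterministic sweep Markov chains. arXiv:1912.06926.

[4] P. BUTTI, G. CATUMBA, A. NADA AND L. SPATSCHECK (2026). A variational framework for variance reduction in lattice field theory. arXiv:2609.28142.

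[5] P. DELLAPORTAS AND I. KONTOYIANNIS (2012). Control variates for estimation based on reversible Markov chain Monte Carlo samplers. *J. R. Statist. Soc. B* **74**, 133–161.

[6] J. DING, J. SONG AND R. SUN (2023). A new correlation inequality for Ising models with external fields. *Probab. Theory Related Fields* **186**, 477–492. arXiv:2107.09243.

[7] H. DUMINIL-COPIN, C. HONGLER AND P. NOLIN (2011). Connection probabilities and RSW-type bounds for the two-dimensional FK Ising model. *Comm. Pure Appl. Math.* **64**, 1165–1198. arXiv:0912.4253.

[8] B. EFRON AND C. STEIN (1981). The jackknife estimate of variance. *Ann. Statist.* **9**, 586–596.

[9] A.E. FERDINAND AND M.E. FISHER (1969). Bounded and inhomogeneous Ising models. I. Specific-heat anomaly of a finite lattice. *Phys. Rev.* **185**, 832–846.

[10] L.A. FERNÁNDEZ AND V. MARTÍN-MAYOR (2009). Mean-value identities as an opportunity for Monte Carlo error reduction. *Phys. Rev. E* **79**, 051109.

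[11] M. GAUDIN (1960). Une démonstration simplifiée du théorème de Wick en mécanique statistique. *Nuclear Phys.* **15**, 89–91.

[12] R. GHEISSARI, C. HONGLER AND S.C. PARK (2019). Ising model: local spin correlations and conformal invariance. *Comm. Math. Phys.* **367**, 771–833.

[13] C. HONGLER, K. KYTÖLÄ AND F. VIKLUND (2022). Conformal field theory at the lattice level: discrete complex analysis and Virasoro structure. *Comm. Math. Phys.* **395**, 1–58.

[14] C. HONGLER AND S. SMIRNOV (2013). The energy density in the planar Ising model. *Acta Math.* **211**, 191–225. arXiv:1008.2645.

[15] B. KAUFMAN (1949). Crystal statistics. II. Partition function evaluated by spinor analysis. *Phys. Rev.* **76**, 1232–1243.

[16] X.-J. LI AND A.D. SOKAL (1989). Rigorous lower bound on the dynamic critical exponents of the Swendsen-Wang algorithm. *Phys. Rev. Lett.* **63**, 827–830.

[17] OPENAI (2026). Buffered comparison and stopping-band resolution in critical Ising. Preprint, github.com/openai/math.

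[18] G. PARISI, R. PETRONZIO AND F. RAPUANO (1983). A measurement of the string tension near the continuum limit. *Phys. Lett. B* **128**, 418–420.

[19] J. SALAS (2001). Exact finite-size-scaling corrections to the critical two-dimensional Ising model on a torus. *J. Phys. A* **34**, 1311–1331. arXiv:cond-mat/0009054.

[20] T.D. SCHULTZ, D.C. MATTIS AND E.H. LIEB (1964). Two-dimensional Ising model as a soluble problem of many fermions. *Rev. Mod. Phys.* **36**, 856–871.

[21] C. STEIN, P. DIACONIS, S. HOLMES AND G. REINERT (2004). Use of exchangeable pairs in the analysis of simulations. In *Stein's Method: Expository Lectures and Applications*, IMS Lecture Notes–Monograph Series **46**, 1–25.

[22] F.J. WEGNER (1974). Some invariance properties of the renormalization group. *J. Phys. C* **7**, 2098–2108.
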